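\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{\LARGE \bf A short stability proof for direct data-driven\\
model-reference control under signal-to-noise bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Breschi, De Persis,
Formentin and Tesi on model-reference control of linear systems from noisy
state measurements. The theorem certifies that a controller computed from
data is stabilizing when two noise-to-signal ratios are small relative to
two constants attached to the design. Our proof uses the triangle inequality
and a difference of two squares, and it works under a weaker condition than
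the original one. A scalar example shows that, among conditions involving
only the same four positive constants, the new one cannot be improved.
\end{abstract}

\section{Introduction}

A model-reference controller is designed to make the closed loop behave like
a system chosen by the user. If the plant is unknown, its gains can be
computed directly from experimental records. Since these records are noisy,
one must then show that the gains stabilize the true plant.

For linear plants with measured state, Breschi, De Persis, Formentin and
Tesi \cite{BDFT} cast the design as a semi-definite program, building on the
data-based representations of \cite{Willems,DT}. Their main result
\cite[Theorem~4]{BDFT} guarantees stability from finitely many noisy samples
under a signal-to-noise condition. Its proof has two stages. First, a matrix
bound on the combined effect of the measurement errors is imported from
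\cite[Corollary~1]{DT}. Then, as in \cite[Theorem~5]{DT}, the perturbed
Lyapunov inequality is expanded, its cross terms are bounded by Young's
matrix inequality, and the free parameter of that inequality is tuned.

Noisy data have also been handled through the matrix S-lemma \cite{Slemma}
and Petersen's lemma \cite{Petersen}. These tools give necessary and
sufficient conditions for quadratic stabilization under measurement errors
\cite{Bisoffi,Kaminaga} and for approximate model matching under process
noise \cite{Wang}. Bias correction and instrumental variables are considered
in \cite{Mejari}. All these works concern other design programs. For the
theorem of \cite{BDFT}, the two-stage argument is the only proof we know of.

In this work, we replace both stages with a comparison of two vectors. In
each direction of the state space, the nominal and the true Lyapunov
inequalities evaluate one quadratic form at two nearby points, and the
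difference of the two values factors as a difference of squares. No
auxiliary lemma, free parameter or rank hypothesis is needed. The resulting
stability condition is implied by that of \cite{BDFT}, so the original
theorem follows in full. It is also the weakest sufficient condition that
can be stated in terms of the four positive constants used there.

The closed-loop parametrization, the noise assumption and the idea of
multiplying that assumption by the plant matrices come from \cite{DT}. Norm
estimates of a perturbed Lyapunov inequality are used for process noise in
\cite{Dorfler}. Inequalities of the form \eqref{eq:close} below, and the
ratio $\kappa$ that they produce, are classical in perturbation theory
\cite{Hilding,Casazza}. None of the results of these papers is used in our
proofs.

Section~\ref{sec:setting} recalls the design program, and
Section~\ref{sec:loop} expresses the closed loop through the data. Stability
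is proved in Section~\ref{sec:noise}. Section~\ref{sec:examples} shows that
the condition is sharp, and Section~\ref{sec:end} concludes.

\section{Setting and problem formulation}\label{sec:setting}

Throughout, a prime denotes transposition and $|\cdot|$ is the Euclidean
norm. A square matrix is \emph{stable} if its eigenvalues lie in the open
unit disk. The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
x^{\mathrm o}(t+1)&=Ax^{\mathrm o}(t)+Bu(t),\\
x(t)&=x^{\mathrm o}(t)+v(t),
\end{aligned}
\end{equation}
with state $x^{\mathrm o}(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^m$,
measurement $x(t)$ and noise $v(t)$. The matrices $A$ and $B$ are unknown.
Given a reference model $(A_M,B_M)$ with $A_M$ stable, one seeks a law
$u=K_xx+K_rr$, where $r$ is the reference signal, such that $A+BK_x$ and
$BK_r$ are close to $A_M$ and $B_M$.

The data come from $N\ge1$ experiments of length $T$. With a bar denoting
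the average over the experiments, set
\begin{align*}
U_0&=\begin{bmatrix}\bar u(0)&\cdots&\bar u(T-1)\end{bmatrix},\\
X_0&=\begin{bmatrix}\bar x(0)&\cdots&\bar x(T-1)\end{bmatrix},\\
X_1&=\begin{bmatrix}\bar x(1)&\cdots&\bar x(T)\end{bmatrix},
\end{align*}
and build $V_0,V_1$ from $\bar v$ as $X_0,X_1$ are built from $\bar x$. In
\cite{BDFT} these matrices are written $\bar U_{0,T-1}$, $\bar X_{0,T-1}$,
$\bar X_{1,T}$, $\bar V_{0,T-1}$ and $\bar V_{1,T}$.

For a weight $\lambda>0$ and any matrix norm, the program of \cite{BDFT} is
\begin{subequations}\label{eq:sdp}
\begin{align}
\min_{Q^x,Q^r,P}\ &\|X_1Q^x-A_MP\|+\lambda\|X_1Q^r-B_MP\|\\
\text{s.t.}\ \ &X_0Q^x=P,\qquad X_0Q^r=0,\label{eq:consistency}\\
&\begin{bmatrix}P&X_1Q^x\\(X_1Q^x)'&P\end{bmatrix}\succ0,\label{eq:lmi}
\end{align}
\end{subequations}
where $Q^x,Q^r\in\mathbb R^{T\times n}$ and $P=P'\in\mathbb R^{n\times n}$.
Every feasible point has $P\succ0$ and defines the gains
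$K_x=U_0Q^xP^{-1}$ and $K_r=U_0Q^rP^{-1}$.

\begin{problem}[Stability certification]
Given a feasible point of \eqref{eq:sdp}, find noise levels for which
$A_{cl}=A+BK_x$ is guaranteed to be stable.\hfill$\square$
\end{problem}

\section{Data-based description of the closed loop}\label{sec:loop}

For a feasible point of \eqref{eq:sdp}, define
\begin{equation*}
Y=AX_0+BU_0,\qquad M=Q^xP^{-1}(Q^x)'\succeq0.
\end{equation*}
Averaging \eqref{eq:plant} gives $X_1-V_1=A(X_0-V_0)+BU_0$, that is,
\begin{equation}\label{eq:data}
Y-X_1=AV_0-V_1.
\end{equation}
By \eqref{eq:consistency} we have $A_{cl}=YQ^xP^{-1}$, and so
\begin{equation}\label{eq:loop}
A_{cl}PA_{cl}'=YMY'.
\end{equation}
By Lyapunov's criterion, $A_{cl}$ is therefore stable if $YMY'\prec P$.

The program enforces this inequality with $X_1$ in place of $Y$, since the
Schur complement of \eqref{eq:lmi} gives $X_1MX_1'\prec P$. In particular,
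there are constants $\alpha,\beta>0$ such that
\begin{equation}\label{eq:margins}
X_1MX_1'+\alpha X_1X_1'\preceq P,\qquad M\preceq\beta I_T.
\end{equation}
These are the constants $\alpha$ and $\beta$ of \cite[Theorem~4]{BDFT}.

\section{Stability guarantees with noisy data}\label{sec:noise}

We use the signal-to-noise assumption of \cite{BDFT}, where it is stated for
the smaller range $\gamma_1\in(0,1/2)$, $\gamma_2>0$.

\begin{assumption}\label{ass:snr}
For some $\gamma_1\in[0,1)$ and $\gamma_2\ge0$,
\begin{subequations}
\begin{align}
\begin{bmatrix}0\\V_0\end{bmatrix}\begin{bmatrix}0\\V_0\end{bmatrix}'
&\preceq\gamma_1
\begin{bmatrix}U_0\\X_0\end{bmatrix}\begin{bmatrix}U_0\\X_0\end{bmatrix}',
\label{eq:snr1}\\
V_1V_1'&\preceq\gamma_2X_1X_1',\label{eq:snr2}
\end{align}
\end{subequations}
where the zero block has size $m\times T$.\hfill$\square$
\end{assumption}

\begin{theorem}\label{thm:main}
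Let the data from \eqref{eq:plant} satisfy Assumption~\ref{ass:snr}. Let
$(Q^x,Q^r,P)$ be any feasible point of \eqref{eq:sdp}, and let
$\alpha,\beta>0$ satisfy \eqref{eq:margins}. If
\begin{equation}\label{eq:new}
\kappa:=\frac{1+\sqrt{\gamma_2}}{1-\sqrt{\gamma_1}}
<\sqrt{1+\frac{\alpha}{\beta}}=:\theta,
\end{equation}
then $A_{cl}PA_{cl}'\prec P$, and hence $A_{cl}$ is stable.
\end{theorem}

\begin{proof}
Fix a nonzero $z\in\mathbb R^n$ and put $a=X_1'z$ and $b=Y'z$. By
\eqref{eq:loop}, we must show that $b'Mb<z'Pz$.

Evaluating the quadratic forms in \eqref{eq:snr1} at $[B\ \ A]'z$ gives
$|V_0'A'z|\le\sqrt{\gamma_1}\,|b|$. Evaluating those in \eqref{eq:snr2} at
$z$ gives $|V_1'z|\le\sqrt{\gamma_2}\,|a|$. Thus, by \eqref{eq:data},
\begin{equation}\label{eq:close}
|b-a|\le\sqrt{\gamma_1}\,|b|+\sqrt{\gamma_2}\,|a|.
\end{equation}
Substituting $|b|\le|a|+|b-a|$ yields $|b-a|\le(\kappa-1)|a|$, and therefore
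$|b+a|\le(\kappa+1)|a|$. Since $0\preceq M\preceq\beta I_T$,
\begin{equation}\label{eq:squares}
\begin{aligned}
b'Mb-a'Ma&=(b-a)'M(b+a)\\
&\le\beta(\kappa^2-1)|a|^2.
\end{aligned}
\end{equation}
Condition \eqref{eq:new} says that $\beta(\kappa^2-1)<\alpha$. If $a\ne0$,
we obtain $b'Mb<a'Ma+\alpha|a|^2\le z'Pz$ by \eqref{eq:margins}. If $a=0$,
then $b=0$ and $b'Mb=0<z'Pz$.
\end{proof}

To recover the original statement, it only remains to compare two numerical
thresholds.

\begin{corollary}[{\cite[Theorem~4]{BDFT}}]\label{cor:old}
Theorem~\ref{thm:main} remains true if \eqref{eq:new} is replaced by
$\gamma_1<1/2$ and
\begin{equation}\label{eq:old}
\frac{6\gamma_1+3\gamma_2}{1-2\gamma_1}
<\frac{\alpha^2}{2\beta(2\beta+\alpha)}.
\end{equation}
\end{corollary}

\begin{proof}
The number $\delta=\kappa-1$ satisfies
$\delta=\sqrt{\gamma_1}\,\delta+\sqrt{\gamma_1}+\sqrt{\gamma_2}$. As
$\frac12+\frac16+\frac13=1$, the Cauchy--Schwarz inequality gives
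$\delta^2\le2\gamma_1\delta^2+6\gamma_1+3\gamma_2$. So $\delta^2$ is at most
the left-hand side of \eqref{eq:old}. The right-hand side equals
\begin{equation*}
\frac{(\theta^2-1)^2}{2(\theta^2+1)}
=(\theta-1)^2\,\frac{(\theta+1)^2}{2(\theta^2+1)}\le(\theta-1)^2.
\end{equation*}
Hence $\delta<\theta-1$, which is \eqref{eq:new}.
\end{proof}

\begin{remark}[On the simplification]
The unknown $Y$ enters both sides of the noise estimate. For the lengths in
\eqref{eq:close}, eliminating it means solving a linear inequality in one
scalar, and this replaces the appeal to \cite[Corollary~1]{DT}. The
factorization in \eqref{eq:squares} leaves no cross terms, which removes
Young's matrix inequality and its parameter.\hfill$\blacksquare$
\end{remark}

\begin{remark}[Rank of the data]
The proof in \cite{BDFT} ends with a strict inequality
$WW'\prec cX_1X_1'$, where $W=AV_0-V_1$ and $c>0$. This can hold only if
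$X_1$ has full row rank, which is assumed in \cite{DT} but not in
\cite[Theorem~4]{BDFT}. The case $a=0$ above covers rank-deficient
data.\hfill$\blacksquare$
\end{remark}

\begin{remark}[Decay rate]\label{rem:rate}
Under the hypotheses of Theorem~\ref{thm:main}, put
$\varrho=\kappa/\theta<1$. Since $\beta\kappa^2=\varrho^2(\alpha+\beta)$,
inequality \eqref{eq:squares} can be rewritten as
\begin{align*}
b'Mb\le{}&\varrho^2\big(a'Ma+\alpha|a|^2\big)\\
&-(1-\varrho^2)\big(\beta|a|^2-a'Ma\big).
\end{align*}
By \eqref{eq:margins}, the right-hand side is at most $\varrho^2z'Pz$. Hence
$A_{cl}PA_{cl}'\preceq\varrho^2P$, and the spectral radius of $A_{cl}$ is at
most $\kappa/\theta$.\hfill$\blacksquare$
\end{remark}

\section{Examples}\label{sec:examples}

This section examines how tight \eqref{eq:new} is. It is not needed for the
proofs above.

\subsection{A worst-case experiment}

\begin{proposition}[Sharpness]\label{prop:sharp}
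Let $\gamma_1\in(0,1)$, $\gamma_2\ge0$ and $\alpha,\beta>0$. There exist a
controllable plant with $n=m=1$, a stable reference model, an experiment of
length $T=2$ satisfying Assumption~\ref{ass:snr}, and a minimizer of
\eqref{eq:sdp} satisfying \eqref{eq:margins}, such that
$A_{cl}=\kappa/\theta$. In particular, $A_{cl}$ is not stable if
\eqref{eq:new} fails.
\end{proposition}

\begin{proof}
Take $A=\kappa/\theta$, $B=1$, $A_M=1/\theta$ and any $B_M$. With
$s=\sqrt{\gamma_2/\gamma_1}$, consider the nonzero orthogonal rows
\begin{equation*}
h=\begin{bmatrix}1&-s/\theta\end{bmatrix},\qquad
k=(1+s)\begin{bmatrix}s/\theta&1\end{bmatrix},
\end{equation*}
and set
\begin{gather*}
U_0=-Ak,\qquad X_0=\theta h+k,\qquad X_1=h,\\
V_0=\sqrt{\gamma_1}\,\theta h,\qquad V_1=-\sqrt{\gamma_2}\,h.
\end{gather*}
Both $X_0$ and $X_1$ give $x(1)=1$, and both $V_0$ and $V_1$ give
$v(1)=-\sqrt{\gamma_2}$. Moreover $Y=\kappa h$, so \eqref{eq:data} holds
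because $\kappa-1=\sqrt{\gamma_1}\,\kappa+\sqrt{\gamma_2}$. These matrices
therefore come from a single trajectory of \eqref{eq:plant}.

Condition \eqref{eq:snr2} holds with equality. Condition \eqref{eq:snr1}
holds since, by orthogonality, all $p,q\in\mathbb R$ satisfy
\begin{equation*}
\gamma_1|pU_0+qX_0|^2\ge\gamma_1q^2\theta^2|h|^2=|qV_0|^2.
\end{equation*}

Now let $Q^x=\beta\theta h'$ and $P=X_0Q^x=(\alpha+\beta)|h|^2$. Then
$X_1Q^x=P/\theta=A_MP$, and \eqref{eq:lmi} follows from $\theta>1$. The rows
$X_0$ and $X_1$ are linearly independent, so some $Q^r$ satisfies
$X_0Q^r=0$ and $X_1Q^r=B_MP$. This feasible point has zero cost and is thus
a minimizer. It has $M=\beta h'h/|h|^2$, which satisfies
\eqref{eq:margins}. Finally, $U_0Q^x=0$ gives $K_x=0$, so
$A_{cl}=\kappa/\theta$.
\end{proof}

In this example $U_0$ and $X_0$ are linearly independent. Adding the rank
condition \cite[Assumption~1]{BDFT} would therefore not allow a better
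threshold. When \eqref{eq:new} holds, the example attains the bound of
Remark~\ref{rem:rate}.

\subsection{A numerical instance}

Let $\alpha=3$, $\beta=1$ and $\gamma_1=\gamma_2=\gamma$.
Corollary~\ref{cor:old} requires $\gamma<1/12$, while
Theorem~\ref{thm:main} requires $\gamma<1/9$. At $\gamma=1/9$, the
construction above, with all signals multiplied by $6$, gives $A=B=1$,
$A_M=1/2$ and
\begin{equation*}
u=(-6,-12),\quad x=(18,6,-3),\quad v=(4,-2,1).
\end{equation*}
The minimizer has $Q^x=[12\ \ {-6}]'$ and $P=180$. The data predict the
closed-loop pole $X_1Q^x/P=1/2$, but $K_x=0$ and the true pole is $1$.

\section{Conclusions}\label{sec:end}

The stability theorem of \cite{BDFT} follows from the triangle inequality
and a difference of squares. Under Assumption~\ref{ass:snr} and
\eqref{eq:margins}, this argument certifies any feasible point of the design
program for which \eqref{eq:new} holds, and it bounds the decay rate. For a
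given dataset, \eqref{eq:new} is only sufficient. By
Proposition~\ref{prop:sharp}, however, when $\gamma_1>0$ a less conservative
test must use more information than the values of $\gamma_1$, $\gamma_2$,
$\alpha$ and $\beta$.

\begin{thebibliography}{99}

\bibitem{BDFT}
V.~Breschi, C.~De~Persis, S.~Formentin and P.~Tesi, ``Direct data-driven
model-reference control with Lyapunov stability guarantees,''
arXiv:2103.12663, 2021.

\bibitem{Willems}
J.~C. Willems, P.~Rapisarda, I.~Markovsky and B.~De~Moor, ``A note on
persistency of excitation,'' \emph{Systems \& Control Letters}, vol.~54,
pp.~325--329, 2005.

\bibitem{DT}
C.~De~Persis and P.~Tesi, ``Formulas for data-driven control: Stabilization,
optimality, and robustness,'' \emph{IEEE Trans. Automatic Control}, vol.~65,
no.~3, pp.~909--924, 2020.

\bibitem{Slemma}
H.~J. van Waarde, M.~K. Camlibel and M.~Mesbahi, ``From noisy data to
feedback controllers: Nonconservative design via a matrix S-lemma,''
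\emph{IEEE Trans. Automatic Control}, vol.~67, no.~1, pp.~162--175, 2022.

\bibitem{Petersen}
A.~Bisoffi, C.~De~Persis and P.~Tesi, ``Data-driven control via Petersen's
lemma,'' \emph{Automatica}, vol.~145, 110537, 2022.

\bibitem{Bisoffi}
A.~Bisoffi, L.~Li, C.~De~Persis and N.~Monshizadeh, ``Controller synthesis
for input-state data with measurement errors,'' arXiv:2402.04157, 2024.

\bibitem{Kaminaga}
T.~Kaminaga and H.~Sasahara, ``Data informativity for quadratic
stabilization under data perturbation,'' arXiv:2410.05702, 2024.

\bibitem{Wang}
J.~Wang, S.~Baldi and H.~J. van Waarde, ``Necessary and sufficient
conditions for data-driven model reference control,'' arXiv:2310.11159,
2023.

\bibitem{Mejari}
M.~Mejari, V.~Breschi, S.~Formentin and D.~Piga, ``Bias correction and
instrumental variables for direct data-driven model-reference control,''
arXiv:2411.05740, 2024.

\bibitem{Dorfler}
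F.~D\"orfler, P.~Tesi and C.~De~Persis, ``On the certainty-equivalence
approach to direct data-driven LQR design,'' arXiv:2109.06643, 2021.

\bibitem{Hilding}
S.~H. Hilding, ``Note on completeness theorems of Paley--Wiener type,''
\emph{Annals of Mathematics}, vol.~49, pp.~953--955, 1948.

\bibitem{Casazza}
P.~G. Casazza and O.~Christensen, ``Perturbation of operators and
applications to frame theory,'' \emph{J. Fourier Analysis and Applications},
vol.~3, pp.~543--557, 1997.

\end{thebibliography}

\end{document}
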